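# A Sharp Limit on the Diffeomorphism Invariance of Local Filtered Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hickok's density-scaled Čech and Vietoris–Rips complexes are invariant under conformal maps, and she asked for filtered complexes that are invariant under more diffeomorphisms. We determine how much can be gained. We consider independent samples from a smooth positive density on a closed connected Riemannian manifold of dimension $n\ge2$. We allow any construction that is *local*, meaning that almost all of its edges become short as the sample grows. We compute the largest fraction of edges that such a construction can preserve, asymptotically and in the worst case over measure-preserving $K$-quasiconformal diffeomorphisms. On a surface it is $\frac4\pi\arctan K^{-1/2}$, and in every dimension the density-scaled complexes attain it. To keep almost all edges, one must pass to a filtration level with $K$ times as many edges. A local construction that achieves this factor must join two points with a probability that is asymptotically a nonincreasing function of their density-scaled distance. In the other direction, for each countable amenable group of diffeomorphisms of a known manifold, we give a randomized local complex that, with high probability, recovers the homotopy type and is invariant under any given element of the group. For groups of toral automorphisms, amenability is also necessary.

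## 1 Introduction

To infer the topology of a manifold $M$ from a point cloud $X$, one usually builds a filtered complex from the distances between the points. The topology of $M$ does not depend on how $M$ is presented, but these distances do. A change of coordinates replaces $X$ by $F(X)$ for some diffeomorphism $F$, and the complex changes with it.

Hickok [8] removed part of this dependence. She multiplied the Riemannian metric by a power of the sampling density and showed that the resulting *density-scaled* complexes are invariant under conformal maps. Her paper ends by asking for complexes that are invariant under a wider class of diffeomorphisms. It suggests normalizing the local covariance of the distribution, which would replace balls by ellipsoids.

A simple example shows what is at stake. Suppose that an area-preserving map of a surface stretches one direction by $\sqrt3$ and contracts the perpendicular direction by the same factor. A small disk and its image ellipse share two thirds of their area, so the density-scaled complexes lose one third of their edges. For a single linear map, this loss is avoidable: a long, truncated hyperbolic cross $\{|v_1v_2|\le\rho^2\}$ is almost preserved by a diagonal matrix of determinant $1$. One might hope that neighborhoods of well-chosen shapes, adapted to the data, could do better than disks for all maps at once. We prove that they cannot.

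### 1.1 Contributions

Throughout, $(M,g)$ is a closed connected Riemannian manifold of dimension $n\ge2$, and $X$ consists of $N$ independent points from a smooth positive density $f$. A construction may use the whole point cloud, auxiliary randomness, and exact knowledge of $(M,g,f)$. We require only that it be local (Definition 2). We compare the complexes on $X$ and $F(X)$ through the correspondence $x\mapsto F(x)$, and we let $N\to\infty$.

1. **Optimality (Theorem 1).** Consider two filtration levels whose expected numbers of edges have ratio at most $s$. We ask what fraction of the edges of $X$ at the first level are edges of $F(X)$ at the second. In the worst case over measure-preserving $K$-quasiconformal maps $F$, the best possible fraction is an explicit constant $\Theta_n(K,s)$, which does not depend on $(M,g,f)$. The density-scaled complexes attain it for all $K$ and $s$ simultaneously. It equals $1$ exactly when $s\ge K$.

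2. **Uniqueness (Theorem 2).** Suppose that a local construction keeps almost all edges with $s=K$, for a single $K>1$. Then its edge probabilities are asymptotically a nonincreasing function of the density-scaled distance. If each edge is decided by its two endpoints alone, then the graph agrees with a density-scaled Vietoris–Rips graph up to a vanishing fraction of edges.

3. **Amenable groups (Theorem 3).** The obstruction needs many diffeomorphisms. For a countable amenable group $\Gamma$ of diffeomorphisms of $M$, there is a randomized local complex, depending on $(M,g,\Gamma)$, that has Hickok's convergence property and is exactly invariant under each element of $\Gamma$ with probability tending to $1$. A group of automorphisms of the torus admits such a complex if and only if it is amenable.

### 1.2 Related Work

Exact invariance for all point clouds fails for a simple reason. Measure-preserving diffeomorphisms act transitively on $N$-tuples of distinct points [3], so an invariant graph is empty or complete. That argument uses a different diffeomorphism for each point cloud, with no bound on its distortion. It says nothing about a fixed map and a growing sample, which is our setting. Measure-preserving maps are also a standard source of nonidentifiability in nonlinear independent component analysis [9]. Singer and Coifman [16] undo a nonlinear map by local covariances, but they obtain the covariances from a stochastic process, which an independent sample does not provide. Kališnik and Lešnik [10] use ellipsoids to improve homology inference.

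The closest characterization of the density-scaled metric that we know is due to Berry and Sauer [2]. Among graphs with an isotropic variable bandwidth, they show that it corresponds to the only choice for which the unnormalized graph Laplacian converges to a Laplace–Beltrami operator. Theorem 2 uses a different criterion, and isotropy is part of its conclusion. Benjamini and Schramm [1] study how random Voronoi tessellations respond to conformal changes of metric.

Several ideas in our proofs come from elsewhere. The lower bound compares the lengths of a vector and its image, as in the analysis of the Margulis–Gabber–Galil expanders [7]; see in particular the proof of Theorem 4.11 in Lee's note [11]. Those arguments give positive expansion constants for fixed integer matrices. We need the exact constant on an arbitrary manifold, which we obtain from random, rapidly oscillating shears of the kind used for laminates [12]. The log-concavity argument in Lemma 3 is taken from [5], and Lemma 6 is in the spirit of Franks's lemma [6]. Theorem 3 combines Følner sets with Broder's min-wise hashing [4], in place of the Rokhlin lemma of Ornstein and Weiss [13].

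### 1.3 Organization

Section 2 fixes notation, and Section 3 defines our measure of approximate invariance. Sections 4, 5, and 6 prove the three theorems. Section 7 discusses their scope. The appendix constructs the diffeomorphisms that we use.

## 2 Background

### 2.1 Density-Scaled Complexes

Let $\mu=f\,dV$ be the sampling measure. Set $h=f^{2/n}g$, and let $d$ be its distance function. The Riemannian measure of $h$ is $\mu$. Unless we say otherwise, lengths, singular values, and exponential maps refer to $h$. We write $v_n$ for the volume of the Euclidean unit $n$-ball.

Hickok's complexes $\mathrm{D\check C}$ and $\mathrm{DVR}$ are the Čech and Vietoris–Rips complexes of $X$ in the metric $\alpha(N)^{2/n}h$, where $\alpha(N)\to\infty$. At level $r$, both contain the edge $\{x,y\}$ exactly when
$$d(x,y)\le 2r\,\alpha(N)^{-1/n}.$$
We use the following consequence of the Nerve Theorem [8, Section 4]. The Čech complex of $X$ in a closed Riemannian manifold is homotopy-equivalent to the manifold at every level strictly between the covering radius of $X$ and the convexity radius.

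### 2.2 Quasiconformal Maps

Let $F:(M,g)\to(M',g')$ be a smooth diffeomorphism. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $DF$ with respect to $g$ and $g'$, and let $J$ be their product. The map is *$K$-quasiconformal* [17] if
$$\sigma_1^n\le KJ\qquad\text{and}\qquad J\le K\sigma_n^n$$
everywhere. Conformal maps are the case $K=1$. From now on, $K>1$ and
$$\lambda:=K^{1/n},\qquad \ell:=\log\lambda,\qquad k:=\lfloor n/2\rfloor .$$

Give $M'$ the pushforward density $f'$, so that $f'\circ F=f/J$. With respect to the two density-scaled metrics, the singular values of $DF$ are $\sigma_i/J^{1/n}$. Their product is $1$, and $F$ is $K$-quasiconformal exactly when they all lie in $[\lambda^{-1},\lambda]$. In that case, $F$ and $F^{-1}$ are $\lambda$-Lipschitz.

We write $\mathcal D_K$ for the set of $K$-quasiconformal diffeomorphisms of $M$ that preserve $\mu$. If $F\in\mathcal D_K$, then $X$ and $F(X)$ have the same distribution.

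### 2.3 Log-Concavity and Amenability

Prékopa's theorem [15] states that if $G(y,t)\ge0$ is log-concave on $\mathbb R^n\times\mathbb R^n$, then $t\mapsto\int G(y,t)\,dy$ is log-concave.

For a countable group $\Gamma$, each of the following conditions is equivalent to amenability [14].

- (Følner) There are finite nonempty sets $\Phi_j\subseteq\Gamma$ with $|\Phi_jF\,\triangle\,\Phi_j|/|\Phi_j|\to0$ for each $F\in\Gamma$.
- (Reiter) There are probability vectors $p_j$ on $\Gamma$ with $\sum_\gamma|p_j(F\gamma)-p_j(\gamma)|\to0$ for each $F\in\Gamma$.

## 3 Measuring Approximate Invariance

A simplicial map sends edges to edges, so an obstruction for edges is an obstruction for complexes.

**Definition 1.** An *edge rule* $\mathcal E$ assigns, measurably and for each $N$, a set $\mathcal E(X)$ of unordered pairs of points of $X$ to each $N$-point subset $X$ of $M$. It may depend on $(M,g,f)$ and on a random seed that is independent of $X$. We write $m_N=\mathbb E|\mathcal E(X)|$ and assume that $m_N>0$.

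The edges of any filtered complex on $X$, at any level, form an edge rule. The level may depend on $N$ and on $X$.

**Definition 2.** An edge rule is *local* if, for each $\delta>0$, the expected number of edges longer than $\delta$ is $o(m_N)$.

Some such condition is needed, because the complete graph is invariant under every map. The density-scaled complexes are local at each fixed level.

**Definition 3.** Let $F:M\to M'$ be a diffeomorphism, where $M'$ carries the pushforward density. Let $\mathcal E$ and $\mathcal E'$ be edge rules on $M$ and $M'$, with expected sizes $m_N$ and $m_N'$. The *survival rate* is
$$S_N(F):=\frac1{m_N}\,\mathbb E\,\#\big\{\{x,y\}\in\mathcal E(X):\{Fx,Fy\}\in\mathcal E'(F(X))\big\},$$
where both rules use the same seed. The pair $(\mathcal E,\mathcal E')$ has *budget* $s$ if $\limsup m_N'/m_N\le s$.

The choice $\mathcal E'=\mathcal E$ measures invariance. Taking $\mathcal E'$ at a later level measures interleaving. The budget expresses the shift by counting edges, so reparametrizing a filtration gains nothing. The correspondence $x\mapsto Fx$ is the isomorphism in Hickok's invariance theorem [8, Section 5].

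Let $A_\lambda$ be the diagonal matrix with $k$ entries $\lambda$, $k$ entries $\lambda^{-1}$, and one entry $1$ if $n$ is odd. Define
$$\Theta_n(K,s):=\frac1{v_n}\operatorname{vol}\big\{v\in\mathbb R^n:|v|\le1,\ |A_\lambda v|\le s^{1/n}\big\}.$$
Then $\Theta_n(K,s)=1$ if and only if $s\ge K$.

## 4 Optimality of the Density-Scaled Complexes

**Theorem 1.** *Let $(M,g)$ be closed and connected, of dimension $n\ge2$, with a smooth positive density $f$. Let $K>1$ and $s>0$.*

*(a) Let $F:(M,g)\to(M',g')$ be $K$-quasiconformal. Let $\mathcal E$ and $\mathcal E'$ be the edges of the density-scaled complexes on $M$ and $M'$ at levels $r>0$ and $s^{1/n}r$. Then $m_N'/m_N\to s$ and*
$$\lim_{N\to\infty}S_N(F)\ge\Theta_n(K,s).$$
*If $s\ge K$, then $F$ maps every simplex at the first level to a simplex at the second.*

*(b) Let $\mathcal E$ and $\mathcal E'$ be any edge rules on $M$ with budget $s$, and suppose that $\mathcal E$ is local. Then*
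$$\inf_{F\in\mathcal D_K}\ \liminf_{N\to\infty}S_N(F)\le\Theta_n(K,s).$$

We need three lemmas. Write $\kappa=s^{1/n}$, and let $U$ be uniform on the unit sphere of $\mathbb R^n$.

**Lemma 1.** *We have $\Theta_n(K,s)=\mathbb P[|A_\lambda U|\le\kappa]+s\,\mathbb P[|A_\lambda U|\le\kappa^{-1}]$.*

*Proof.* Split the set that defines $\Theta_n$ into two parts. Where $|A_\lambda v|\le\kappa|v|$, the only constraint is $|v|\le1$, which gives the first term. On the rest, substitute $w=A_\lambda v$. This preserves volume, and the conditions become $|w|\le\kappa$ and $|A_\lambda^{-1}w|<|w|/\kappa$. This gives the second term, because $|A_\lambda^{-1}U|$ has the same law as $|A_\lambda U|$, and this law has no atoms. ∎

Let $\nu=\mu\otimes\mu$, and let $\|\cdot\|_1$ be the norm of $L^1(\nu)$. For a pair $z=(x,y)$, write $d(z)=d(x,y)$ and $Fz=(Fx,Fy)$. The *edge probability* of $\mathcal E$ is
$$\psi_N(x,y):=\mathbb P\big[\{x_1,x_2\}\in\mathcal E(X)\ \big|\ x_1=x,\ x_2=y\big].$$
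Define $\psi_N'$ from $\mathcal E'$ in the same way. By exchangeability, $m_N=\binom N2\|\psi_N\|_1$ and $m'_N=\binom N2\|\psi'_N\|_1$.

**Lemma 2.** *If $F:M\to M$ preserves $\mu$, then*
$$S_N(F)\,\|\psi_N\|_1\le\int\min\{\psi_N(z),\psi_N'(Fz)\}\,d\nu(z).\tag{1}$$

*Proof.* The left side is the probability that both $\{x_1,x_2\}\in\mathcal E(X)$ and $\{Fx_1,Fx_2\}\in\mathcal E'(F(X))$. Condition on $(x_1,x_2)=z$. The first event has probability $\psi_N(z)$. The points $Fx_3,\dots,Fx_N$ are again independent with law $\mu$, so the second event has probability $\psi_N'(Fz)$. ∎

**Lemma 3.** *For a matrix $B$, let $\theta(B)=v_n^{-1}\operatorname{vol}\{|v|\le1,\ |Bv|\le\kappa\}$. If $|\det B|=1$ and the singular values of $B$ lie in $[\lambda^{-1},\lambda]$, then $\theta(B)\ge\Theta_n(K,s)$.*

*Proof.* We may assume that $B=\operatorname{diag}(e^{t_1},\dots,e^{t_n})$. Let $C$ be the convex set $\{y:\sum e^{2y_i}\le1\}$. Substituting $v_i=e^{y_i}$ in the positive orthant gives
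$$\theta(B)=\frac{2^n}{v_n}\int\mathbf 1_C(y)\,\mathbf 1_C\big(y+t-(\log\kappa,\dots,\log\kappa)\big)\,e^{\sum y_i}\,dy .$$
By Prékopa's theorem, this is log-concave in $t$. Its minimum over the polytope $\{t\in[-\ell,\ell]^n:\sum t_i=0\}$ is therefore attained at a vertex. At a vertex, at least $n-1$ coordinates equal $\pm\ell$. Because the sum is zero, the remaining coordinate is $\pm\ell$ if $n$ is even and $0$ if $n$ is odd. Every vertex thus gives $A_\lambda$, up to a permutation. ∎

*Proof of Theorem 1.* (a) Let $\rho=2r\alpha(N)^{-1/n}$, which tends to $0$. A ball of radius $\rho$ has measure $(1+o(1))v_n\rho^n$, uniformly in its center. Hence $m_N\sim\binom N2v_n\rho^n$ and $m_N'\sim sm_N$.

Write $y=\exp_x(\rho v)$ with $|v|\le1$. The edge $\{x,y\}$ survives when $d'(Fx,Fy)/\rho\le\kappa$, and this quotient tends to $|DF_xv|$. By dominated convergence,
$$S_N(F)\to\int_M\theta(DF_x)\,d\mu(x).$$
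Lemma 3 bounds the integrand from below. The last assertion holds because $F$ is $\lambda$-Lipschitz.

(b) Let $\eta>0$. Lemma 5 in the appendix provides a number $\delta>0$ and a random $F\in\mathcal D_K$ such that, for both signs, all $t>0$, and all pairs with $0<d(z)\le\delta$,
$$\mathbb P\big[d(F^{\pm1}z)\le t\,d(z)\big]\le\mathbb P\big[|A_\lambda U|\le t+\eta\big]+\eta.\tag{2}$$
Neither $\delta$ nor $F$ depends on $N$ or on the rules. We split the integral in (1) into three parts.

- Where $d(z)>\delta/\lambda$, bound the integrand by $\psi_N(z)$. By locality, this part is $o(\|\psi_N\|_1)$, uniformly in $F$.
- Where $d(z)\le\delta/\lambda$ and $d(Fz)\le\kappa\,d(z)$, again bound the integrand by $\psi_N(z)$.
- On the rest, bound the integrand by $\psi_N'(Fz)$ and substitute $z'=Fz$, which preserves $\nu$. The new variable satisfies $d(z')\le\delta$ and $d(F^{-1}z')\le\kappa^{-1}d(z')$.

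Take expectations over $F$ and apply (2) to the last two parts. We obtain
$$\mathbb E_F\,S_N(F)\le o(1)+\Big(\mathbb P[|A_\lambda U|\le\kappa+\eta]+\eta\Big)+\frac{m_N'}{m_N}\Big(\mathbb P[|A_\lambda U|\le\kappa^{-1}+\eta]+\eta\Big).$$
By Fatou's lemma, some fixed $F\in\mathcal D_K$ has $\liminf S_N(F)$ at most the limit superior of the right side. Let $\eta\to0$ and apply Lemma 1. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *Over local rules with $\mathcal E'=\mathcal E$, the largest value of $\inf_{F\in\mathcal D_K}\liminf_N S_N(F)$ is*
$$\Theta_n(K,1)=\begin{cases}\dfrac4\pi\arctan K^{-1/n},&n=2,3,\\[2mm]\dfrac{2}{1+K^{2/n}},&n=4,5.\end{cases}$$
*For each fixed $n$, it is of order $K^{-k/n}$ as $K\to\infty$.*
2. *The smallest budget with which a local rule can have $S_N(F)\to1$ for all $F\in\mathcal D_K$ is $K$.*

*Proof.* Only the formulas remain to be checked. Let $Z_1$ and $Z_2$ be independent standard Gaussian vectors in $\mathbb R^k$. By Lemma 1,
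$$\Theta_n(K,1)=2\,\mathbb P\big[\lambda^2|Z_1|^2+\lambda^{-2}|Z_2|^2\le|Z_1|^2+|Z_2|^2\big]=2\,\mathbb P\big[|Z_1|\le|Z_2|/\lambda\big].$$
The last probability is $\frac2\pi\arctan\lambda^{-1}$ for $k=1$, is $(1+\lambda^2)^{-1}$ for $k=2$, and is of order $\lambda^{-k}$ in general. ∎

## 5 Uniqueness

We now show that the optimal budget in Corollary 1 determines the metric.

**Theorem 2.** *Let $(M,g,f)$ be as in Theorem 1, and let $K>1$. Suppose that $\mathcal E$ is local, that $(\mathcal E,\mathcal E')$ has budget $K$, and that $S_N(F)\to1$ for every $F\in\mathcal D_K$. Then there are nonincreasing functions $\phi_N:(0,\infty)\to[0,1]$ such that*
$$\|\psi_N-\phi_N\circ d\|_1=o(\|\psi_N\|_1).$$
*Suppose also that whether $\{x,y\}\in\mathcal E(X)$ depends only on $x$, $y$, and $N$. Then there are radii $\rho_N$ such that $\mathcal E(X)$ and the graph $\{d(x,y)\le\rho_N\}$ differ in $o(m_N)$ edges in expectation.*

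We use polar coordinates near the diagonal. Let $SM$ be the unit tangent bundle, with its Liouville probability measure $d\xi$. We denote the base points of $\xi$ and $\xi'$ by $x$ and $x'$, and we identify $(\xi,t)$ with the pair $(x,\exp_x(e^t\xi))$. Then
$$d\nu=(1+o(1))\,nv_ne^{nt}\,d\xi\,dt\qquad\text{as }t\to-\infty.$$
Let $\|\cdot\|$ be the $L^1$ norm for the measure $nv_ne^{nt}\,d\xi\,dt$ on $SM\times\mathbb R$. Replacing $t$ by $t+\tau$ in a function multiplies its norm by $e^{-n\tau}$.

By locality, there are $t_N\to-\infty$ such that all but a fraction $o(1)$ of the mass of $\psi_N$ lies in $\{t\le t_N\}$. Suppressing $N$, we set
$$u=\frac{\psi_N\,\mathbf 1_{t\le t_N}}{\|\psi_N\|_1},\qquad u'=\frac{\psi_N'\,\mathbf 1_{t\le t_N+\ell}}{\|\psi_N\|_1}.$$
Then $\|u\|\to1$ and $\limsup\|u'\|\le K=e^{n\ell}$. Each $F\in\mathcal D_K$ is $\lambda$-Lipschitz, so (1) and the hypothesis $S_N(F)\to1$ give
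$$\|(u-u'\circ F)_+\|\to0.\tag{3}$$

The next lemma removes $F$ from this statement. Let $\rho_0$ be the constant of Lemma 6 in the appendix.

**Lemma 4.** *For each $0<\ell'<\ell$,*
$$\iint_{d(x,x')\le\rho_0}\int_{-\ell'}^{\ell'}\int_{\mathbb R}\big(u(\xi,t)-u'(\xi',t+\tau)\big)_+\,e^{nt}\,dt\,d\tau\,d\xi\,d\xi'\to0.$$

*Proof.* The triples $(\xi,\xi',\tau)$ range over a compact set, so it suffices to treat a neighborhood of one triple $(\xi_0,\xi_0',\tau_0)$. By Lemma 6, there is a measure-preserving $F_0$ with $DF_0\,\xi_0=e^{\tau_0}\xi_0'$ whose singular values lie in the open interval $(\lambda^{-1},\lambda)$.

The flow of a vector field $V$ lifts to $TM$. In a chart, the lifted field at $(y,v)$ is $(V(y),DV(y)v)$. By Fact B in the appendix, and because $n\ge2$, we can choose $2n$ divergence-free fields whose lifts form a basis at $e^{\tau_0}\xi_0'$. For $\beta\in\mathbb R^{2n}$, let $F_\beta$ be $F_0$ followed by the flows of these fields for times $\beta_1,\dots,\beta_{2n}$. Then $F_\beta\in\mathcal D_K$ for $\beta$ in a small ball $Q$.

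Write $F_\beta(\xi,t)=(\xi',t+\tau)$ and $\rho=e^t$. The vector
$$e^\tau\xi'=\rho^{-1}\exp_{F_\beta x}^{-1}\big(F_\beta(\exp_x\rho\xi)\big)$$
is a smooth function of $(\beta,\xi,\rho)$ up to $\rho=0$, where it equals $DF_\beta\,\xi$. Its derivative in $\beta$ is invertible at $(0,\xi_0,0)$. The inverse function theorem with parameters gives neighborhoods $\mathcal U$ of $\xi_0$ and $\mathcal U'$ of $(\xi_0',\tau_0)$ with the following property. For all $\xi\in\mathcal U$ and all small $\rho$, the map $\beta\mapsto(\xi',\tau)$ sends $Q$ onto a set that contains $\mathcal U'$, with uniformly bounded Jacobian.

For large $N$, the integral over $\mathcal U\times\mathcal U'$ is therefore at most a constant times $\int_Q\|(u-u'\circ F_\beta)_+\|\,d\beta$. This tends to $0$ by (3) and bounded convergence. ∎

*Proof of Theorem 2.* A bar denotes the average over $\xi\in SM$.

*Step 1: $u$ is almost independent of $\xi$.* Take a smooth partition of unity $\{p_i\}$ on $M$ by nonzero functions whose supports have diameter at most $\rho_0$. Set
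$$P(\xi,\xi')=\sum_i\frac{p_i(x)\,p_i(x')}{\int p_i\,d\mu}.$$
This is a continuous symmetric Markov kernel on $SM$. It vanishes when $d(x,x')>\rho_0$ and is positive when $x=x'$. Because $M$ is compact and connected, some even power $P^{2q}$ has kernel at least $c_1>0$. We let $P$ act on the variable $\xi$.

Fix $0<\sigma<\ell/3$, and define
$$w(\xi,t)=\frac1\sigma\int_{\ell-2\sigma}^{\ell-\sigma}u'(\xi,t+\tau)\,d\tau.$$
The budget gives $\limsup\|w\|\le e^{2n\sigma}$. Let
$$D=nv_n\iiint P(\xi,\xi')\,|u(\xi,t)-w(\xi',t)|\,e^{nt}\,dt\,d\xi\,d\xi'.$$
Apply the identity $|y|=2y_+-y$ to the integrand. The positive part contributes $o(1)$, by Jensen's inequality and Lemma 4. The linear part contributes $\|w\|-\|u\|$. Thus
$$\limsup D\le e^{2n\sigma}-1.\tag{4}$$

By Jensen's inequality, each of $\|u-Pw\|$, $\|w-Pu\|$, and $\|\bar u-\bar w\|$ is at most $D$. It follows that $\|u-P^2u\|\le2D$, and hence that $\|u-P^{2q}u\|\le2qD$. The lower bound on the kernel gives $\|P^{2q}(u-\bar u)\|\le(1-c_1)\|u-\bar u\|$. Together, these yield $c_1\|u-\bar u\|\le2qD$. The constants $q$ and $c_1$ do not depend on $\sigma$, so (4) implies that $\|u-\bar u\|\to0$.

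*Step 2: $\bar u$ is almost nonincreasing.* Fix $0<b\le\ell$. If $\tau\in[\ell-2\sigma,\ell-\sigma]$, then $|\tau-b|\le\ell-\sigma$. Lemma 4 and Jensen's inequality, with the kernel $P$, therefore give
$$\|(\bar u-\bar w(\cdot-b))_+\|\to0.$$
Replacing $\bar w$ by $\bar u$ changes the left side by at most $e^{nb}D$. Letting $\sigma\to0$ and shifting $t$, we obtain
$$\Delta_b:=\|(\bar u(\cdot+b)-\bar u)_+\|\to0.\tag{5}$$
The identity $|y|=2y_+-y$ also gives
$$\|\bar u(\cdot+b)-\bar u\|=2\Delta_b+(1-e^{-nb})\|\bar u\|.\tag{6}$$

Let $\phi^*(t)=\sup_{j\ge0}\bar u(t+jb)$, where $j$ runs over the integers. Then
$$0\le\phi^*(t)-\bar u(t)\le\sum_{j\ge0}\big(\bar u(t+(j+1)b)-\bar u(t+jb)\big)_+,$$
so $\|\phi^*-\bar u\|\le\Delta_b/(1-e^{-nb})\to0$. Since $\phi^*(t+b)\le\phi^*(t)$, the function
$$\phi(t)=\frac1b\int_0^b\phi^*(t+b')\,db'$$
is nonincreasing. By (5), (6), and bounded convergence,
$$\limsup\|\phi-\bar u\|\le\limsup\frac1b\int_0^b\|\bar u(\cdot+b')-\bar u\|\,db'\le nb.$$
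The function $\phi$ vanishes for $t>t_N$ and is at most $1/\|\psi_N\|_1$. Let $b\to0$ sufficiently slowly with $N$, and set $\phi_N(\rho)=\|\psi_N\|_1\,\phi(\log\rho)$. With Step 1, this proves the first assertion.

*Step 3: pairwise rules.* Under the additional hypothesis, $\psi_N$ takes only the values $0$ and $1$. Therefore
$$\|\psi_N-\phi_N\circ d\|_1=\int_0^1\big\|\psi_N-\mathbf 1\{\phi_N\circ d>y\}\big\|_1\,dy.$$
For some $y$, the integrand is at most the left side. Up to a null set, $\{\phi_N\circ d>y\}$ has the form $\{d\le\rho_N\}$. ∎

The additional hypothesis holds for the Čech and Vietoris–Rips complexes, at deterministic levels, of any Riemannian metric that is built from $(M,g,f,N)$. This includes metrics that normalize a local covariance of $f$. Such a complex, if local, meets the optimal budget only if it has almost the same edges as $\mathrm{DVR}$ at some level.

## 6 Invariance Under Amenable Groups

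Let $\Gamma$ be a countable group of diffeomorphisms of $M$. We say that a filtered complex $\Sigma(X)$ on the vertex set $X$, possibly with a random seed, is *adapted to $\Gamma$* if the following hold as $N\to\infty$.

1. For each $F\in\Gamma$, with probability tending to $1$, the map $F$ is an isomorphism from $\Sigma(X)_r$ to $\Sigma(F(X))_r$ for all $r$.
2. For all $0<r_1<r_2$, with probability tending to $1$, the complex $\Sigma(X)_r$ is homotopy-equivalent to $M$ for all $r\in[r_1,r_2]$.
3. For each $r$, the length of the longest edge of $\Sigma(X)_r$ tends to $0$ in probability.

**Theorem 3.** *(a) Let $(M,g)$ be closed and connected, and let $\Gamma$ be a countable amenable group of diffeomorphisms of $M$. There is a randomized filtered complex, depending only on $(M,g,\Gamma)$, that is adapted to $\Gamma$ for every smooth positive density.*

*(b) Let $M=\mathbb R^n/\mathbb Z^n$ with the uniform density, and let $\Gamma\le GL_n(\mathbb Z)$. If some filtered complex is adapted to $\Gamma$, then $\Gamma$ is amenable.*

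*Proof.* (a) In this part, lengths and volumes refer to $g$. Choose Følner sets $\Phi_N$ and finite sets $\Psi_N\supseteq\Phi_N$ such that, for each $F\in\Gamma$, we eventually have $\Phi_NF\subseteq\Psi_N$. By repeating terms of these sequences, we may assume for large $N$ that:

- $|\Psi_N|\le\log N$;
- the elements of $\Psi_N$ and their inverses are $(\log N)$-Lipschitz;
- any two distinct elements of $\Psi_N$ differ on a set of volume at least $1/\log N$.

For $i\ne j$, the event $\gamma x_i=\gamma'x_j$ has probability zero. Thus, for distinct $\gamma,\gamma'\in\Psi_N$, the sets $\gamma X$ and $\gamma'X$ coincide with probability at most $(1-\min f/\log N)^N$. With probability tending to $1$, all these sets are distinct.

Partition the space of $N$-point subsets of $M$ into finitely many Borel cells of small Hausdorff diameter. Choose the diameter so that the tuples in $M^N$ for which two different sets $\gamma X$ and $\gamma'X$, with $\gamma,\gamma'\in\Psi_N$, share a cell have volume at most $e^{-N^2}$. These tuples have probability at most $(\max f)^Ne^{-N^2}\to0$.

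The seed is a uniformly random ordering of the cells. Let $\gamma_X$ be the element $\gamma\in\Phi_N$ for which $\gamma X$ lies in the earliest cell, with ties broken by a fixed enumeration of $\Gamma$. Define $\Sigma(X)$ to be the Čech complex of $X$ in the metric $N^{1/n}\gamma_X^*g$.

Fix $F\in\Gamma$, and condition on a point cloud for which the sets $\gamma X$, with $\gamma\in\Psi_N$, lie in distinct cells. Then $\gamma_X$ is the earliest element of $\Phi_N$ and $\gamma_{F(X)}F$ is the earliest element of $\Phi_NF$, for the same uniformly random order. They agree with probability
$$\frac{|\Phi_N\cap\Phi_NF|}{|\Phi_N\cup\Phi_NF|}\to1.$$
When they agree, $F$ is an isometry between the metrics that define $\Sigma(X)$ and $\Sigma(F(X))$. This proves property 1.

The convexity radius of $N^{1/n}\gamma_X^*g$ is $N^{1/(2n)}$ times that of $g$, so it tends to infinity. A union bound over a net shows that the covering radius of $X$ in $g$ is $O((\log N/N)^{1/n})$ with probability tending to $1$. In the new metric, it is at most $N^{1/(2n)}\log N$ times as large, so it still tends to $0$. Property 2 follows from Section 2.1. Finally, every edge at level $r$ has $g$-length at most $2rN^{-1/(2n)}\log N$, which proves property 3.

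(b) Choose an oriented edge $(x,y)$ of $\Sigma(X)_1$ uniformly at random. By property 2, an edge exists with probability tending to $1$; if none exists, use $(x_1,x_2)$. Let $\pi_N$ be the law of $y-x$. It is absolutely continuous, since $y-x$ is one of the finitely many differences $x_j-x_i$ with $i\neq j$.

For $F\in\Gamma$, the clouds $X$ and $F(X)$ have the same law. Property 1 therefore gives $\|F_*\pi_N-\pi_N\|_{\mathrm{TV}}\to0$. By property 3, $\pi_N$ concentrates at $0$. If we lift $\pi_N$ to $[-\frac12,\frac12)^n$, the same limit thus holds for the linear action of $F$ on $\mathbb R^n$.

Regard $n$ independent draws from $\pi_N$ as the columns of a matrix. By absolute continuity, $\pi_N^{\otimes n}$ is a probability measure on $GL_n(\mathbb R)$, and it is asymptotically invariant under left multiplication by each $F\in\Gamma$. The discrete subgroup $\Gamma$ has a Borel fundamental domain $\mathcal F$ for this action. The vectors $p_N(\gamma)=\pi_N^{\otimes n}(\gamma\mathcal F)$ satisfy Reiter's condition. ∎

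For example, there is a complex that is adapted to all powers of a hyperbolic automorphism of the $2$-torus, although their dilatations are unbounded. No complex is adapted to $SL_2(\mathbb Z)$.

## 7 Conclusions and Discussion

In dimension $1$, the density-scaled complexes are invariant under all diffeomorphisms [8, Section 5]. In higher dimensions, no local construction improves on their worst-case survival rate under $K$-quasiconformal maps, even by a constant factor. An improvement is possible only for a more restricted family of maps, such as an amenable group.

Our results concern complexes and the natural correspondence between their vertices. They do not bound distances between persistence diagrams, and they do not rule out that anisotropic complexes recover homology from fewer points. Theorem 1(a) uses the true density and the true Riemannian distance, and we have not shown that Hickok's implementation attains the same rate.

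Two questions remain. We proved uniqueness at budget $K$, and we do not know whether it also holds for rules that attain $\Theta_n(K,1)$ at budget $1$. We also do not know the optimal survival rate for simplices of a given dimension greater than $1$.

## Appendix: Measure-Preserving Diffeomorphisms

We use two elementary facts.

**Fact A.** Every point has a chart, centered at that point, in which $\mu$ is Lebesgue measure and $h$ is Euclidean at the origin. Indeed, write $\mu=J(y)\,dy$ in normal coordinates and replace $y_1$ by $\int_0^{y_1}J(t,y_2,\dots,y_n)\,dt$.

**Fact B.** In such a chart, let $V(y)=e+Zy$ with $\operatorname{tr}Z=0$. Then $V_i=\sum_j\partial_jH_{ij}$ for the antisymmetric matrix
$$H_{ij}=\frac{e_iy_j-e_jy_i}{n-1}+\frac{(Zy)_iy_j-(Zy)_jy_i}{n}.$$
Multiplying $H$ by a cutoff $\chi(y/\rho)$ gives a divergence-free field on $M$ that equals $V$ near the origin and is supported in a ball of radius $\rho$. If $e=0$, its derivative is $O(\|Z\|)$, uniformly in $\rho$.

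### A.1 A Random Isotropic Shear

**Lemma 5.** *For each $\eta>0$, there are a number $\delta>0$ and a random $F\in\mathcal D_K$ such that (2) holds for both signs, all $t>0$, and all pairs with $0<d(z)\le\delta$.*

*Proof.* We choose, in this order, a number $\lambda_0\in(1,\lambda)$ close to $\lambda$ and small positive numbers $\sigma$, $\varepsilon$, and $\delta$.

*Random cells.* By Fact A, we can cover $M$ by charts $O_1,\dots,O_I$ in which $\mu$ is Lebesgue measure and the norm of $h$ is within a factor $1+\sigma$ of the Euclidean norm. Let $\{p_i\}$ be a smooth partition of unity with $p_i$ compactly supported in $O_i$. Set $q_0=0$ and $q_i=p_1+\dots+p_i$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$, and equal to $1$ on $[1,\infty)$. Let $T$ be uniform on $[0,1]$, let $b=\sigma/(2I)$, and define
$$\chi_i=\zeta\Big(\frac{T-q_{i-1}}b\Big)\,\zeta\Big(\frac{q_i-T}b\Big).$$
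The supports of the $\chi_i$ are disjoint compact subsets of the respective charts. For fixed $x$, some $\chi_i(x)$ equals $1$ unless $T$ is within $b$ of one of $q_0(x),\dots,q_I(x)$. This exception has probability at most $\sigma$.

*The vector field.* Let $W$ be a smooth $1$-periodic function with $|W''|\le1$, with equality outside a set of measure $\sigma$ in each period. Let $R$ be a Haar-distributed orthogonal matrix, and call its first $2k$ columns $\mathbf a_1,\mathbf b_1,\dots,\mathbf a_k,\mathbf b_k$. Let $\omega_1,\dots,\omega_k$ be uniform on $[0,1]$. We take $T$, $R$, and the $\omega_j$ to be independent.

Set $c_0=\lambda_0-\lambda_0^{-1}$. In the chart $O_i$, with coordinate $y$, define
$$\varphi_j=\frac{\mathbf a_j\cdot y}\varepsilon+\omega_j,\qquad H_j=c_0\varepsilon^2\chi_i\,W(\varphi_j),\qquad V=\sum_{j=1}^k\big[(\partial_{\mathbf a_j}H_j)\,\mathbf b_j-(\partial_{\mathbf b_j}H_j)\,\mathbf a_j\big].$$
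These fields have disjoint supports and combine to give a smooth divergence-free field $V$ on $M$. Its time-one map $F$ preserves $\mu$.

*The derivative.* As $\varepsilon\to0$, uniformly in $y$ and in the random parameters,
$$V=O(\varepsilon),\qquad \mathbf a_j\cdot V=O(\varepsilon^2),\qquad DV=L+O(\varepsilon),$$
where
$$L(y)=c_0\,\chi_i(y)\sum_jW''(\varphi_j(y))\,\mathbf b_j\mathbf a_j^{\top}.$$
Along a trajectory, in time at most $1$, both $\chi_i$ and the phases $\varphi_j$ therefore change by $O(\varepsilon)$. So does $L$. Since $L^2=0$, the variational equation gives
$$DF^{\pm1}(y)=e^{\pm L(y)}+O(\varepsilon)=I\pm L(y)+O(\varepsilon).\tag{7}$$

The matrix $I\pm L$ is an orthogonal sum of $k$ planar shears, together with a fixed line if $n$ is odd. A planar shear of size $c$ has singular values $\varsigma^{\pm1}$, where $\varsigma-\varsigma^{-1}=|c|$. All singular values of $I\pm L$ thus lie in $[\lambda_0^{-1},\lambda_0]$. If $\sigma$ and then $\varepsilon$ are small enough, (7) shows that $F\in\mathcal D_K$.

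*The distribution of the stretch.* Fix $x\in M$ and a unit vector $v\in T_xM$. Given $T$ and $R$, the phases $\varphi_j(x)$ in the relevant chart are independent and uniform modulo $1$. Hence $R$ remains Haar-distributed when we condition on $T$ and on these phases modulo $1$.

With probability at least $1-(k+1)\sigma$, some $\chi_i(x)$ equals $1$ and $|W''(\varphi_j(x))|=1$ for all $j$. On this event, under the same conditioning, $I\pm L(x)=RB^\pm R^{-1}$ for fixed matrices $B^\pm$ with the singular values of $A_{\lambda_0}$. The Euclidean stretch $|(I\pm L(x))v|/|v|$ therefore has the law of $|A_{\lambda_0}U|$.

We have $\|A_\lambda-A_{\lambda_0}\|=\lambda-\lambda_0$, and passing between the Euclidean norm and $h$ changes a stretch by a factor of at most $(1+\sigma)^2$. With (7), suitable choices of $\lambda_0$, $\sigma$, and $\varepsilon$ give
$$\mathbb P\big[|DF^{\pm1}v|\le t\big]\le\mathbb P\big[|A_\lambda U|\le t+\eta/2\big]+\eta$$
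for all $t>0$ and all unit vectors $v$.

Finally, $\varepsilon$ is now fixed and the random parameters range over a compact set, so the maps $F^{\pm1}$ are uniformly bounded in $C^2$. For $z=(x,\exp_x\rho v)$ with $0<\rho\le\delta$ and $\delta$ small, the ratio $d(F^{\pm1}z)/d(z)$ is therefore within $\eta/2$ of $|DF^{\pm1}v|$. This proves (2). ∎

### A.2 Prescribing the Image of a Tangent Vector

Let $\mathcal D_K^\circ$ be the set of $F\in\mathcal D_K$ whose singular values lie everywhere in $(\lambda^{-1},\lambda)$.

**Lemma 6.** *There is a $\rho_0>0$ with the following property. If $\xi\in T_xM$ and $\xi'\in T_{x'}M$ are unit vectors, $d(x,x')\le\rho_0$, and $|\tau|<\ell$, then some $F\in\mathcal D_K^\circ$ satisfies $F(x)=x'$ and $DF\,\xi=e^\tau\xi'$.*

*Proof.* By Fact B and compactness, finitely many divergence-free fields span every tangent space. Compositions of their flows for short times lie in $\mathcal D_K^\circ$, and they move any $x$ to any point within a uniform distance $\rho_0$. Choose such a map $F_0$ with $F_0(x)=x'$.

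Let $\mathcal B$ be the set of linear maps $B:T_xM\to T_{x'}M$ with $\det(B^{-1}DF_0(x))=1$ and with singular values in $(\lambda^{-1},\lambda)$. In polar form, these are the maps $Re^Z$, where $R$ is an isometry of a prescribed orientation and $Z$ is symmetric and traceless with $\|Z\|<\ell$. Thus $\mathcal B$ is path-connected.

Since $n\ge2$, we can choose $R$ with $R\xi=\xi'$, and $Z$ with eigenvalue $\tau$ on $\xi$, eigenvalue $-\tau$ on a perpendicular vector, and all other eigenvalues zero. This gives an element of $\mathcal B$ that sends $\xi$ to $e^\tau\xi'$. Join $DF_0(x)$ to it by a path in $\mathcal B$. The singular values along the path stay in a compact subinterval of $(\lambda^{-1},\lambda)$.

Subdivide the path into small steps $B_0,B_1,\dots$, and write $B_j^{-1}B_{j+1}=e^{Z_j}$ with $Z_j$ traceless and small. Suppose that $F_j\in\mathcal D_K^\circ$ satisfies $F_j(x)=x'$ and $DF_j(x)=B_j$. Fact B, applied to the field $Z_jy$, gives a measure-preserving time-one map $G_j$ such that
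$$G_j(x)=x,\qquad DG_j(x)=e^{Z_j},\qquad \|DG_j-I\|=O(\|Z_j\|).$$
We can take $G_j$ to be supported in an arbitrarily small ball about $x$, without changing the implied constant.

Set $F_{j+1}=F_j\circ G_j$. Then $F_{j+1}(x)=x'$ and $DF_{j+1}(x)=B_{j+1}$. Outside the ball, $F_{j+1}=F_j$. Inside it, $DF_{j+1}$ differs from $B_j$ by $O(\|Z_j\|)$ plus a term that tends to $0$ with the radius. If the steps were chosen small enough, then $F_{j+1}\in\mathcal D_K^\circ$ for a sufficiently small ball. The last map in the sequence is the required $F$. ∎
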